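\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\title{Visit Counts Match Every Attainable Target:\\ Distribution Matching Evolution on Finite Spaces\\ Without Log-Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution Matching Evolution (DME) aims to sample a target distribution by repeatedly keeping one of $N$ mutated offspring. It needs the generative model's log-probabilities, and it is generally biased when $N$ is finite. We show that, for an irreducible mutation kernel on a finite space, one change removes both defects whenever the bias can be removed at all: divide an offspring's target weight by its visit count instead of its generation probability, and keep the best offspring. For every such kernel, reversible or not, the visit frequencies converge almost surely to a deterministic limit. This limit is the target exactly when a cut condition holds, and the condition is necessary for every selection rule, even one that knows the kernel. Under this condition the expected error after $t$ generations has order $1/t$, or $1/\sqrt t$ in a boundary case. Both orders are optimal, with constants that depend on the problem. If every cut has relative slack $\phi>0$, a softened version reaches error $\varepsilon$ on $n$ states in $\widetilde O(n^2/(\phi\varepsilon)^3)$ generations. For large spaces divided into niches, we prove a guarantee in terms of the best reversible chain on niches that selection could imitate.
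\end{abstract}

\section{Introduction}
Which distributions can an evolutionary algorithm be made to sample, and how much must it know about its mutation operator to do so? The question arises in discovery with generative models. \citet{gideoni} argue that a search should cover all high reward regions, by sampling from $\pi(x)\propto R(x)^\beta$ for a positive reward $R$. Their algorithm, DME, draws $N$ offspring from a generative model $p(\cdot|x)$ and resamples one of them with weights $R(y)^\beta/p(y|x)$. It never rejects and never updates the model.

Two problems remain. First, DME only approximates its target. The error of one step is governed by $\chi^2(\pi\|p(\cdot|x))/N$, which is small only if a single mutation already covers the target, and running longer need not remove this error. Second, DME needs log-probabilities, which some closed-source models do not return. Its authors leave this case open. A Metropolis--Hastings correction would remove the bias but needs still more information, namely the probability of the reverse mutation.

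We resolve both problems for irreducible kernels on finite spaces. \emph{Counting DME} keeps the offspring $y$ that maximizes
\[
\frac{R(y)^\beta}{1+\text{number of times $y$ has been kept so far}}.
\]
It has no tuning parameters beyond the target and the batch size, and it learns no model of $p$.

We compare it with all other ways of choosing one of $N$ offspring, including rules that know $p$ and plan ahead. Every rule faces the same obstruction: a set of states cannot be visited more often than it is offered. Our main result is that this is the only obstruction, and that Counting DME overcomes everything else. Whenever some rule can drive the visit frequencies to $\pi$, Counting DME does so too, at the best possible order in the number of generations (Theorems \ref{thm:lower} and \ref{thm:rate}). When no rule can, its frequencies still converge (Theorem \ref{thm:limit}). We also prove two bounds with explicit dependence on the problem. One is for a softened rule when all cuts have slack (Theorem \ref{thm:poly}). The other is for niches of a large space, under a reversibility assumption on a comparison chain (Theorem \ref{thm:niche}).

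Counts are a familiar way to speed up a sampler that is already correct \citep{doshi,hdt,ding}. In our setting there is no correct sampler to start from. The mutation kernel is unknown, may be non-reversible, and generally has the wrong stationary distribution.

\section{Preliminaries}
This section defines the class of algorithms that we compare and shows why repeating DME's step does not remove its bias.

\subsection{Selection Rules}
Let $\X$ have $n$ states, $2\le n<\infty$, and let $\pi\propto R^\beta$ be a positive probability vector on $\X$. The mutation kernel $p(y|x)$ is \emph{irreducible}: every state can be reached from every other through mutations of positive probability. These assumptions hold throughout, except where Section \ref{sec:lm} changes the model.

In generation $t=0,1,\dots$ the parent $X_t$ produces a batch of $N$ independent offspring from $p(\cdot|X_t)$. A \emph{selection rule} chooses $X_{t+1}$ from this batch. It may use $p$, the whole history, and extra randomness. DME and $(1,N)$ hill climbing are both selection rules. The visit counts and frequencies are
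\[
L_t(y)=\#\{1\le s\le t:X_s=y\},\qquad \nu_t=L_t/t.
\]
A rule \emph{matches} $\pi$ if $\nu_t\to\pi$ almost surely. The parent of a uniformly random generation is then an approximate sample from $\pi$.

\subsection{The Bias of DME}
\label{sec:bias}
Take two states, with $\pi=(1/2,1/2)$ and $p(\cdot|x)=(2/3,1/3)$ for both parents. If $j$ offspring equal the second state, DME selects that state with probability $2j/(N+j)$. This is strictly concave in $j$, and $j$ has mean $N/3$. By Jensen's inequality the long-run frequency of the second state is below $1/2$. DME therefore fails to match $\pi$ at every batch size. Counting DME will match it with $N=2$.

\section{Which Targets Can Selection Match?}
Call a nonempty proper subset $A\subset\X$ a \emph{cut}. A batch generated from $x$ meets $A$ with probability
\[
g_x(A)=1-(1-p(A|x))^N.
\]
If the parents have frequencies $\pi$, then $A$ is offered in a fraction $\sum_x\pi(x)g_x(A)$ of the generations, and it must be selected in a fraction $\pi(A)$. The \emph{slack} of $A$ is the difference,
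\begin{equation}
\sigma(A)=\sum_x\pi(x)g_x(A)-\pi(A).
\end{equation}
We call $\pi$ \emph{attainable} if $\sigma(A)\ge0$ for every cut. A cut is \emph{noisy} if $0<p(A|x)<1$ for some $x$; when $p$ has full support, all cuts are noisy. An attainable target is \emph{critical} if some noisy cut has zero slack, and \emph{regular} otherwise. All proofs are in Appendix \ref{app}.

\begin{theorem}[Limits of selection]
\label{thm:lower}
Every selection rule satisfies the following.
\begin{enumerate}
\item If $\sigma(A)<0$, then $\liminf_t\|\nu_t-\pi\|_1\ge-\sigma(A)$ almost surely.
\item If $\pi$ is critical, then $\E\|\nu_t-\pi\|_1\ge 1/(C\sqrt t)$ for $t\ge C$, where $C$ depends only on $p,N,\pi$.
\item For every target, $t\|\nu_t-\pi\|_1+(t+1)\|\nu_{t+1}-\pi\|_1\ge\min_x\pi(x)$.
\end{enumerate}
\end{theorem}

Attainability is much weaker than covering the target in one mutation. If $p(x|x)>0$ for all $x$, then every target is regular for large enough $N$, as one sees by letting $N\to\infty$ in $\sigma$. Often a small batch is enough.

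\begin{proposition}[A sufficient batch size]
\label{prop:batch}
Suppose some Markov kernel $Q$ has stationary distribution $\pi$ and satisfies $p(y|x)/2\le Q(x,y)\le B\,p(y|x)$ for all $x,y$, where $B>1$. Then $\pi$ is regular for every $N\ge 2B$.
\end{proposition}

For example, on $\{0,1\}^d$ let a mutation redraw one random bit from $\mathrm{Bernoulli}(1/3)$, and let $\pi$ be uniform. Take $Q$ to redraw the bit fairly. Then $N=3$ suffices in every dimension, although $\chi^2(\pi\|p(\cdot|x))=\infty$ for $d\ge2$.

\section{Counting Distribution Matching Evolution}
Algorithm \ref{alg} states the method with a sharpness $\alpha$ and a prior count $c$. The choice $\alpha=c=1$ is DME with a count in place of $p(y|x)$. The rule from the introduction is $\alpha=\infty$, $c=1$. It is the Jefferson--D'Hondt apportionment rule, with each seat contested only by the current offspring. The algorithm needs neither the normalizing constant of $\pi$ nor a list of the states.

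\begin{algorithm}[h]
\caption{Counting DME}
\label{alg}
\KwInput{A starting point $X_0$, a reward $R$ and exponent $\beta$, a sampler for $p$, batch size $N$, sharpness $\alpha\in(0,\infty]$, prior count $c>0$}
\For{$t=0,1,\dots$}{
Sample $Y_1,\dots,Y_N\sim p(\cdot|X_t)$

Set $w_i=R(Y_i)^\beta/(c+L_t(Y_i))$

If $\alpha<\infty$, choose $i$ with probability proportional to $w_i^\alpha$; otherwise choose any maximizer of $w_i$

Set $X_{t+1}\leftarrow Y_i$ and increase its count by one
}
\end{algorithm}

\subsection{Convergence}
Each count changes where the search goes next, and this changes which states are offered. With a non-reversible kernel, such feedback might be expected to make the frequencies cycle forever. It never does.

\begin{theorem}[A unique limit]
\label{thm:limit}
For every irreducible $p$ and all $N,\pi$ and $\alpha\in(0,\infty]$, there is a positive distribution $\nu^*$ such that Algorithm \ref{alg} satisfies $\nu_t\to\nu^*$ almost surely. The limit does not depend on $X_0$, $c$ or tie-breaking. If $\alpha=\infty$, then:
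\begin{enumerate}
\item $\nu^*=\pi$ if and only if $\pi$ is attainable.
\item For every convex $f:[0,\infty)\to\mathbb R$, the limit $\nu^*$ minimizes $\sum_x\pi(x)f(q(x)/\pi(x))$ among the distributions $q$ with $q(A)\le\sum_x\nu^*(x)g_x(A)$ for all $A$.
\end{enumerate}
\end{theorem}

Part 2 says that the algorithm has no regret in hindsight. Even for an unattainable target, no other selection from the batches that it generated would have come asymptotically closer to $\pi$, in any $f$-divergence.

\subsection{Quality of Approximation}
The lower bounds of Theorem \ref{thm:lower} are all met by the same rule, which is not told which case it is in.

\begin{theorem}[Optimal rates]
\label{thm:rate}
Run Algorithm \ref{alg} with $\alpha=\infty$. There is a constant $C$, depending only on $p,N,\pi,c$, such that for all $t\ge1$:
\begin{enumerate}
\item If $\pi$ is regular, then $\Pr(\|L_t-t\pi\|_1>r)\le Ce^{-r/C}$ for all $r\ge 0$. In particular $\E\|\nu_t-\pi\|_1=O(1/t)$.
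\item If $\pi$ is critical, then $\E\|\nu_t-\pi\|_1\le C/\sqrt t$.
\end{enumerate}
\end{theorem}

For a regular target the counts thus stay within a bounded random distance of their quotas $t\pi(x)$. Independent samples from $\pi$ itself would deviate by order $\sqrt t$.

The constant in Theorem \ref{thm:rate} comes from a compactness argument. For finite $\alpha$ we can give an explicit bound. Write $\kappa=1/\min_x\pi(x)$, and define the \emph{relative slack}
\[
\phi=\min_{A\text{ a cut}}\frac{\sigma(A)}{\min\{\pi(A),1-\pi(A)\}}.
\]

\begin{theorem}[A polynomial bound]
\label{thm:poly}
Suppose $\phi>0$. If $\max\{1,\log N\}\le\alpha<\infty$ and $T\ge c\ge4$, then
\[
\E\|\nu_T-\pi\|_1\le\frac2\phi\left(\frac{\log N}{\alpha}+\frac{6\alpha}{c}+\frac{C\,c\,n\,(n\log^2T+\log\kappa)}{T}\right),
\]
where $C$ is a universal constant.
\end{theorem}

For $0<\varepsilon<1$, take $\alpha=6(1+\log N)/(\phi\varepsilon)$ and $c=36\alpha/(\phi\varepsilon)$. The expected error is then at most $\varepsilon$ after $\widetilde O(n^2/(\phi\varepsilon)^3)$ generations, where $\widetilde O$ hides logarithms of $n$, $N$, $\kappa$ and $1/(\phi\varepsilon)$. This tuning needs a lower bound on $\phi$. The kernel enters the bound only through $\phi$.

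\subsection{Why No Planning Is Needed}
Let $\alpha=\infty$, let $\pi$ be attainable, and suppose that the frequencies converge to some $\nu\ne\pi$. Let $\theta=\min_x\nu(x)/\pi(x)$, and let $A$ be the set where this minimum is reached. Eventually $A$ is selected whenever it is offered. Since exits from $A$ and entries to $A$ must balance,
\[
\sum_{x\in A}\nu(x)(1-g_x(A))=\sum_{x\notin A}\nu(x)g_x(A)>\theta\sum_{x\notin A}\pi(x)g_x(A)\ge\theta\sum_{x\in A}\pi(x)(1-g_x(A)).
\]
The strict inequality uses irreducibility, and the last one is $\sigma(A)\ge0$. The two ends are equal, which is a contradiction. Informally, the neglected states are offered more often than they would be in proportion, because every other state is overrepresented as a parent.

The main work is to show that the frequencies converge at all. For this we track the regret of past selections, judged by the current scores $\log(L_t/\pi)$. On large time scales this regret starts at zero and cannot be negative. Jensen's inequality shows that it also cannot increase, and that it strictly decreases whenever the counts grow at different relative speeds. They must therefore all grow at the same relative speed. Reversibility plays no part in this argument.

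\section{Counting DME for Language Models}
\label{sec:lm}
A language model seldom writes the same program twice, so counts of individual programs carry little information. It is natural to count \emph{niches} instead, such as bins of reward and behavior \citep{mouret}. The niche of an offspring then depends on the whole parent program and on the prompt, so the niches do not form a Markov chain.

In this section $\X$ is a set of $n$ niches, $\pi$ is a positive target on niches, and $X_t$ is the niche of the parent. Batches may be generated in any way that depends on the history, and may include the parent. The algorithm keeps a candidate whose niche $y$ maximizes $\pi(y)/(1+L_t(y))$.

\begin{theorem}[Niches]
\label{thm:niche}
Let $Q$ be a $\pi$-reversible kernel on $\X$ with spectral gap $\gamma>0$. Suppose that, for every $t$ and $A\subset\X$, batch $t$ contains a candidate with niche in $A$ with probability at least $Q(X_t,A)$, conditionally on the history. Then for all $T\ge1$,
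\[
\E\,\chi^2(\nu_T\|\pi)\le\frac{4(n-1)}{\gamma T}+\frac{24}{(\gamma T)^2}\sum_x\frac1{\pi(x)}.
\]
\end{theorem}

The algorithm does not know $Q$, so the bound holds for the best admissible choice. For a nearly uniform target it needs $O(n/(\gamma\varepsilon))$ generations to reach expected divergence $\varepsilon\le 1$, however many programs there are. Independent sampling would give $(n-1)/T$. As a special case, let the niches be the states and let each batch hold the parent and one offspring. The Metropolis--Hastings kernel is then admissible, provided its gap is positive. Counting inherits a guarantee in terms of that gap without evaluating a Hastings ratio.

\section{Related Work}
The closest algorithm is the random walk with choice of \citet{avin}, which moves to the least visited of a few random neighbors. Their study is mainly empirical and reports improved load balancing. For simple random walk on a connected graph, with $N\ge2$ and $\pi$ proportional to degree, the target is regular because $1-(1-u)^N>u$ on $(0,1)$. Theorem \ref{thm:rate} thus bounds the imbalance uniformly in time. \citet{azar} and \citet{ghss} study walks steered by a controller who knows the graph. Our lower bounds allow such a controller, and our upper bounds do not use one.

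Penalizing visited states is the idea behind the method of \citet{wang} and behind self-repellent samplers. \citet{doshi} reweight a known reversible chain with stationary distribution $\pi$, using powers of $\pi/L_t$, and reduce its asymptotic variance to $O(1/\alpha)$. \citet{hdt} allow non-reversible base samplers, which must be correct for a target that changes with the history. \citet{ding} obtain error close to $1/t$ for the stationary law of a given chain, and \citet{mcnulty} obtain order $1/t$ when any state may be drawn at any step. All of these methods start with a way to sample the right distribution. \citet{lee} reach general targets on directed graphs, using degree information and jumps back to earlier states. \citet{kakkad} treat proposals whose normalizing constants are intractable. Among evolutionary samplers for language models, \citet{jiang} approximate the Hastings correction because black-box interfaces do not expose it. In evolutionary computation, counting is a form of novelty search \citep{lehman}, which \citet{doncieux} conjecture to behave asymptotically like uniform sampling. For counts along a single lineage on a finite space, Theorem \ref{thm:limit} says exactly when this happens.

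Several ingredients are classical. The cut inequalities are those of \citet{border}, with the law of the batches tied to the target. The optimality in Theorem \ref{thm:limit} is that of a lexicographically optimal base \citep{fujishige}. \citet{alanyali} show that least-load routing balances loads when the offered sets do not depend on past decisions. Our proofs use fluid limits \citep{dai}, an inequality of \citet{dv}, and an induction modeled on the oscillation inequality of \citet{williams}. The regret potential resembles the Lyapunov function for best-response dynamics in stable games \citep{hofbauer}. The quadratic potential for Theorem \ref{thm:niche} is suggested by the Gaussian invariant measures of self-repelling processes \citep{horvath}.

\section{Discussion}
On a finite space, knowing the mutation probabilities does not enlarge the set of targets that a single lineage can match. Nor does it improve the order of the error in $t$. The set of targets is determined by the batch size and the cuts of the kernel.

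The results have limits. They concern visit frequencies and not the law of a fixed generation. They are informative only once the run is longer than the number of states or niches over which $\pi$ is spread. This is unavoidable for frequencies, since $\|\nu_t-\pi\|_1\ge2(1-t\max_x\pi(x))$. Log-probabilities can still help at shorter horizons. For an unattainable target, we do not claim that $\nu^*$ is the closest attainable distribution. We report no experiments.

Two questions seem worth pursuing. Can the factor $n^2$ in Theorem \ref{thm:poly} be made nearly linear? Does some version of Theorem \ref{thm:niche} hold when $Q$ is not reversible?

\appendix
\section{Proofs}
\label{app}
Products, quotients and logarithms of vectors are taken coordinatewise, and $a\cdot b=\sum_xa(x)b(x)$. A matrix $G$ acts on functions as $Gv$ and on measures as $mG$. Write $\osc z=\max z-\min z$. For a cut $A$ put
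\[
\gap_A(z)=\min_{x\notin A}z(x)-\max_{x\in A}z(x),\qquad
\lambda_A(z)=\sum_x\pi(x)z(x)\big(\one_A(x)-g_x(A)\big).
\]
We call $A$ a \emph{lower set} of $z$ if $\gap_A(z)>0$, and \emph{tight} if $\sigma(A)=0$. Note that $\lambda_A(\one)=-\sigma(A)$. Along any run,
\begin{equation}
\label{eq:flow}
\lambda_A\Big(\frac{L_b-L_a}{\pi}\Big)=\sum_{s=a}^{b-1}\big(\one_A(X_{s+1})-g_{X_s}(A)\big)+g_{X_a}(A)-g_{X_b}(A).
\end{equation}
Unless stated otherwise, constants $C$ may depend on $p,N,\pi,c$ and may change from line to line.

\subsection{Limits of Selection}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Z_t=\sum_{s<t}(\one\{\text{batch $s$ meets }A\}-g_{X_s}(A))$. This is a martingale with increments bounded by $1$. A rule can select from $A$ only if the batch meets $A$, so \eqref{eq:flow} gives $\lambda_A(L_t/\pi-t)\le Z_t+1+t\sigma(A)$. Since $|\lambda_A(z)|\le\pi\cdot|z|$,
\[
\|L_t-t\pi\|_1\ge-t\sigma(A)-Z_t-1.
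\]
Part 1 follows because $Z_t/t\to0$ almost surely.

For part 2, let $A$ be tight with $0<g_x(A)<1$. If $\E L_t(x)<t\pi(x)/2$, the claim is immediate. Otherwise, for $t\geq C$,
\[
\E Z_t^2\ge g_x(A)(1-g_x(A))(\E L_t(x)-1)\ge t/C.
\]
Azuma's inequality gives $\E Z_t^4\le Ct^2$, and H\"older's inequality gives $\E|Z_t|\ge(\E Z_t^2)^{3/2}/(\E Z_t^4)^{1/2}\ge\sqrt t/C$. As $Z_t$ has mean zero, its negative part has mean $\E|Z_t|/2$, and the claim follows.

For part 3, each step changes $L_t(x)-t\pi(x)$ by $-\pi(x)$ or by $1-\pi(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:batch}]
With $u=p(A|x)$ we have $Q(x,A)\le\min\{Bu,(1+u)/2\}$. This bound is piecewise linear in $u$, with its only kink at $u_*=1/(2B-1)$. The strictly concave function $1-(1-u)^N$ equals the bound at $0$ and $1$. It exceeds the bound at $u_*$, because $(1-u_*)^{N-1}\le e^{-1}<1/2$. Thus $Q(x,A)\le g_x(A)$, strictly when $0<u<1$. Finally, $\sigma(A)=\sum_x\pi(x)(g_x(A)-Q(x,A))$ by stationarity.
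\end{proof}

\subsection{Selection as a Gradient, and Fluid Limits}
For $z\in\mathbb R^\X$ and independent $Y_1,\dots,Y_N\sim p(\cdot|x)$, define
\[
M_x(z)=\E\min_iz(Y_i),\qquad S_x(z)=-\frac1\alpha\E\log\Big(\frac1N\sum_ie^{-\alpha z(Y_i)}\Big),
\]
with $S=M$ when $\alpha=\infty$. Each $S_x$ is concave and monotone, and satisfies $S_x(0)=0$ and $S_x(z+k\one)=S_x(z)+k$. It is therefore $1$-Lipschitz in the supremum norm, and lies between $\min z$ and $\max z$. Also $M\le S\le M+(\log N)/\alpha$. Let $\G(z)$ be the set of stochastic matrices $G$ with
\begin{equation}
\label{eq:super}
S(z')\le S(z)+G(z'-z)\qquad\text{for all }z'.
\end{equation}
This set does not change when a constant is added to $z$.

Put $h_t=(L_t+c)/\pi$ and $\ell_t=\log h_t$. Let $G_t$ be the selection kernel of Algorithm \ref{alg} at step $t$, so that row $X_t$ is the conditional law of $X_{t+1}$ given the past. In the other rows, ties may be broken in any fixed way. We use four facts.

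\begin{enumerate}
\item[(F1)] \emph{$G_t\in\G(\ell_t)$. If $\alpha=\infty$, then $G_t\in\G(z)$ for every $z$ that orders the states as $h_t$ does.} For finite $\alpha$, the rows of $G_t$ are the gradients of the $S_x$ at $\ell_t$. For $\alpha=\infty$ we have $G_tz=M(z)$, and $G_tz'\ge M(z')$ for all $z'$.

\item[(F2)] \emph{$G_t(x,y)\ge p(y|x)^N$,} because all offspring may equal $y$. Call a stochastic matrix with this property \emph{admissible}. It is irreducible. Its stationary distribution $m$ satisfies $m(y)\ge p(y|x)^Nm(x)$, so $m\ge\delta$ for some $\delta>0$ depending only on $p$ and $N$.

\item[(F3)] \emph{If $\alpha=\infty$ and $G\in\G(z)$, then $G(x,A)\le g_x(A)$, with equality when $A$ is a lower set of $z$.} Taking $z'=0$ and $z'=2z$ in \eqref{eq:super} gives $Gz=M(z)$. Taking $z'=-\one_A$ then gives the inequality. For a lower set, take $z'=z\pm\epsilon\one_A$ with $\epsilon$ small, and use $M_x(z')=M_x(z)\pm\epsilon g_x(A)$.

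\item[(F4)] \emph{If $z(t)$ is locally Lipschitz and $G(t)\in\G(z(t))$ for almost every $t$, then $\frac{d}{dt}S(z(t))=G(t)\dot z(t)$ for almost every $t$.} Indeed, each coordinate of $S(z(t))+G(t)(z(t')-z(t))-S(z(t'))$ is minimized at $t'=t$.
\end{enumerate}

The next inequality takes the place of reversibility.

\begin{lemma}
\label{lem:dv}
Let $G$ be admissible with stationary distribution $m$, and let $v>0$. Then $m\cdot(Gv/v)\ge1$, with equality only if $v$ is constant.
\end{lemma}
\begin{proof}
Apply $r\ge1+\log r$ to $r=v(y)/v(x)$ and average with weights $m(x)G(x,y)$. The logarithms cancel by stationarity. Equality forces $v(y)=v(x)$ whenever $G(x,y)>0$.
\end{proof}

Let $F_t(x,y)$ count the transitions from $x$ to $y$ in the first $t$ steps, and set
\[
\xi_t(x,y)=F_t(x,y)-\sum_{s<t}\one\{X_s=x\}G_s(x,y),\qquad
\eta(a,b)=1+\max_{a\le s\le s'\le b}\|\xi_{s'}-\xi_s\|_1 .
\]
Each coordinate of $\xi$ is a martingale with bounded increments. By the maximal form of Azuma's inequality, for every $\epsilon>0$,
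\begin{equation}
\label{eq:noise}
\Pr\big(\eta(a,a+r)>\epsilon r\big)\le C_\epsilon e^{-r/C_\epsilon},\qquad\E\,\eta(0,T)\le C\sqrt T.
\end{equation}
A \emph{block} is a time interval $[a,a+r]$ of a run. The following lemma is deterministic, and its blocks may come from different runs.

\begin{lemma}[Fluid limits]
\label{lem:fluid}
Take blocks $[a_k,a_k+r_k]$ with $r_k\to\infty$ and $\eta(a_k,a_k+r_k)/r_k\to0$. Along a subsequence, $(L_{a_k+\lfloor r_kt\rfloor}-L_{a_k})/r_k$ converges uniformly on $[0,1]$ to a Lipschitz path $L(t)$. For almost every $t$, the derivative $m(t)=\dot L(t)$ is the stationary distribution of an admissible matrix $G(t)$.

If moreover $G_{a_k+\lfloor r_kt\rfloor}\in\G(z^k(t))$, where $z^k$ converges locally uniformly on $(0,1]$ to a continuous path $z$, then $G(t)\in\G(z(t))$ for almost every $t$.
\end{lemma}
\begin{proof}
Rescale the transition counts in the same way. By the Arzel\`a--Ascoli theorem they converge along a subsequence to a Lipschitz path $F(t)$. Its row sums and column sums both equal $L(t)$, and $L(t)$ has total mass $t$. Since the noise vanishes, for $t<t'$,
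\begin{equation}
\label{eq:avg}
F(t')(x,y)-F(t)(x,y)=\lim_k\frac1{r_k}\sum_{r_kt\le s-a_k<r_kt'}\one\{X_s=x\}G_s(x,y).
\end{equation}
At a point of differentiability, $\dot F$ therefore has both marginals equal to $m$, and $\dot F(x,y)\ge m(x)p(y|x)^N$. Irreducibility gives $m>0$. The matrix $G(t)=\dot F(x,y)/m(x)$ is admissible and satisfies $mG=m$.

For the last claim, fix $z'$. Each step in \eqref{eq:avg} has $G_s\in\G(z'')$ for some value $z''$ of $z^k$ on $[t,t']$. Hence
\[
S_x(z')\le S_x(z(t))+G_s(z'-z(t))(x)+2\|z''-z(t)\|_\infty .
\]
Average this over the steps with $X_s=x$, let $k\to\infty$, and then let $t'\downarrow t$. The last term vanishes, leaving \eqref{eq:super} for $G(t)$.
\end{proof}

\subsection{Convergence}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
Call a positive distribution $\nu$ an \emph{equilibrium} if $\nu G=\nu$ for some admissible $G\in\G(\log(\nu/\pi))$.

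\emph{There is at most one equilibrium.} Let $\nu,\nu'$ be equilibria with matrices $G,G'$, and put $d=\log(\nu'/\nu)$. Applying \eqref{eq:super} in both directions gives $G'd\le Gd$. By the convexity of the exponential,
\begin{align*}
0=\nu'\cdot(G'd-d)\le\nu'\cdot(Gd-d)&=\sum_{x,y}\nu(x)G(x,y)\,e^{d(x)}\big(d(y)-d(x)\big)\\
&\le\sum_{x,y}\nu(x)G(x,y)\big(e^{d(y)}-e^{d(x)}\big)=0.
\end{align*}
Equality forces $d(y)=d(x)$ whenever $G(x,y)>0$. So $d$ is constant and $\nu=\nu'$.

\emph{Every limit point is an equilibrium.} By \eqref{eq:noise} and the Borel--Cantelli lemma, $\eta(0,T)/T\to0$ almost surely. Fix such a run and a sequence $T_k\to\infty$ along which $\nu_{T_k}$ converges. Apply Lemma \ref{lem:fluid} to the blocks $[0,T_k]$. We have $\delta t\le L(t)\le t$ in each coordinate. Thus $\ell_{\lfloor T_kt\rfloor}-\log T_k$ converges locally uniformly on $(0,1]$ to $\ell(t)=\log(L(t)/\pi)$, and $G(t)\in\G(\ell(t))$ almost everywhere. The vector $u(t)=\ell(t)-S(\ell(t))$ is bounded, because $|u|\le\osc\ell\le\log(\kappa/\delta)$. Define the regret
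\[
K(t)=\int_0^tm(s)\cdot\big(u(t)-u(s)\big)\,ds=L(t)\cdot u(t)-\int_0^tm(s)\cdot u(s)\,ds.
\]
It is locally Lipschitz on $(0,1]$ and tends to $0$ as $t\downarrow0$. By \eqref{eq:super} and stationarity, for almost every $s$,
\[
m(s)\cdot\big(u(t)-u(s)\big)\ge m(s)\cdot(I-G(s))\big(\ell(t)-\ell(s)\big)=0,
\]
so $K\ge0$. On the other hand, put $v=\dot\ell=m/L$. By (F4) and Lemma \ref{lem:dv},
\[
\dot K=L\cdot\dot u=L\cdot(v-Gv)=1-m\cdot(Gv/v)\le0 .
\]
It follows that $K\equiv0$, and that $v(t)$ is a constant vector for almost every $t$. Summing the coordinates of $m=vL$ gives $v=1/t$. Therefore $L(t)=t\nu$ for a fixed $\nu$, which is the limit of $\nu_{T_k}$. Then $m=\nu$, and $G(t)$ shows that $\nu$ is an equilibrium.

So an equilibrium $\nu^*$ exists, is unique, and is the only limit point of $\nu_t$. Its definition involves neither $X_0$, $c$ nor tie-breaking.

\emph{Part 1.} If $\pi$ is not attainable, then $\nu^*\ne\pi$ by Theorem \ref{thm:lower}. Suppose $\pi$ is attainable and $\nu^*\ne\pi$. Let $A$ be the set where $\nu^*/\pi$ takes its minimum value $\theta$. By (F3), $\nu^*(A)=\sum_x\nu^*(x)g_x(A)$. Irreducibility gives $g_x(A)>0$ for some $x\notin A$, so
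\[
0=\sum_{x\notin A}\nu^*(x)g_x(A)-\sum_{x\in A}\nu^*(x)(1-g_x(A))>\theta\sigma(A)\ge0,
\]
a contradiction.

\emph{Part 2.} By (F3), $\nu^*$ satisfies the constraints, with equality on every lower set of $h=\nu^*/\pi$. Every feasible $q$ thus has $q(A)\le\nu^*(A)$ on these sets. Let $f'$ be a nondecreasing subgradient of $f$ on $(0,\infty)$. The objective at $q$ exceeds its value at $\nu^*$ by at least
\[
(q-\nu^*)\cdot f'(h)=\int_{\mathbb R}(\nu^*-q)\big(\{x:f'(h(x))\le\theta\}\big)\,d\theta\ge0.\qedhere
\]
\end{proof}

\subsection{Optimal Rates}
For any vectors $q$ and $z$, with $A_\theta=\{z\le\theta\}$, the layer-cake formula gives
\begin{equation}
\label{eq:cake}
q\cdot(z-M(z))=\int_{\mathbb R}\Big(\sum_xq(x)g_x(A_\theta)-q(A_\theta)\Big)d\theta.
\end{equation}
Taking $q=\pi$ gives our second potential,
\begin{equation}
\label{eq:W}
W(z):=\pi\cdot(z-M(z))=\sum_{A\text{ a lower set of }z}\sigma(A)\gap_A(z).
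\end{equation}
In this subsection $\alpha=\infty$ and $\pi$ is attainable, so $W\ge0$. One step increases $\pi\cdot h_t$ by $1$ and does not decrease $M(h_t)$. It therefore increases $W(h_t)$ by at most $1$. Let $\sigma_+$ be the smallest positive slack, or $1$ if there is none.

\begin{lemma}
\label{lem:W}
$\Pr(W(h_T)>r)\le Ce^{-r/C}$ for all $T,r\ge0$.
\end{lemma}
\begin{proof}
If all cuts are tight then $W=0$, so assume that some cut is not.

\emph{Step 1: a uniform drift.} Consider the pairs $(m,G)$ in which $G$ is admissible, $m$ is its stationary distribution, and $G(x,A)=g_x(A)$ for all $x$, for at least one cut $A$ with $\sigma(A)>0$. These pairs form a compact set. With $\rho=m/\pi$, the function $m\cdot(G\rho/\rho)-1$ is continuous on it. By Lemma \ref{lem:dv} this function is positive unless $m=\pi$. But $m=\pi$ would give $\pi(A)=\sum_x\pi(x)g_x(A)$, contradicting $\sigma(A)>0$. So the function is at least some $\mu>0$.

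\emph{Step 2: one block.} We claim that there are $\epsilon>0$ and $r_0$ such that, on every block of length $r\ge r_0$ with $\eta(a,a+r)\le\epsilon r$,
\begin{equation}
\label{eq:block}
W(h_a)\le\mu r\quad\Longrightarrow\quad W(h_{a+r})\le\mu r/4.
\end{equation}
Otherwise there is a sequence of counterexamples to which Lemma \ref{lem:fluid} applies. Put $\Gamma=2\kappa+\mu/\sigma_+$. In block $k$, subtract from all the $h_s$ one fixed vector, chosen so that $h_{a_k}$ gets minimum $0$ and each of its gaps above $\Gamma r_k$ shrinks to $\Gamma r_k$. By \eqref{eq:W} these gaps belong to tight cuts. They remain positive during the block, since no score moves by more than $\kappa r_k$. The subtraction therefore changes neither the order of the scores nor $W$.

After division by $r_k$, the modified scores converge along a subsequence to $h(t)=h(0)+L(t)/\pi$. By (F1) and Lemma \ref{lem:fluid}, $G(t)\in\G(h(t))$ almost everywhere. As $W$ is continuous and positively homogeneous, $W(h(0))\le\mu$ and $W(h(1))\ge\mu/4$. With $\rho=m/\pi$, (F4) gives
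\[
\frac{d}{dt}W(h(t))=\pi\cdot(\rho-G\rho)=1-m\cdot(G\rho/\rho).
\]
Whenever $W(h(t))>0$, some lower set of $h(t)$ has positive slack. By (F3) and Step 1, the derivative is then at most $-\mu$. Hence $W(h(1))=0$, a contradiction.

\emph{Step 3: halving.} Fix $T$ and $r\ge\max\{2r_0,2,2W(h_0)/\mu\}$. Put $d_0=T$ and $d_{j+1}=\lfloor d_j/2\rfloor$, and let $j_*$ be the first index with $d_{j_*}\le r$. By \eqref{eq:noise}, outside an event of probability $Ce^{-r/C}$, all blocks $[T-d_j,T-d_{j+1}]$ with $j<j_*$ satisfy the noise condition of Step 2.

If $j_*\ge1$, induction using \eqref{eq:block} gives $W(h_{T-d_j})\le\mu d_j/2$ for all $j\le j_*$. Here we use that the block length $\lceil d_j/2\rceil$ lies between $d_j/2$ and $2d_{j+1}$. Thus $W(h_{T-d_{j_*}})\le\mu r/2$, which also holds if $j_*=0$. At most $r$ steps remain, so $W(h_T)\le(1+\mu/2)r$. Adjusting $C$ finishes the proof.
\end{proof}

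The potential $W$ does not see gaps at tight cuts. The next lemma controls them. A chain of cuts $A_1\subsetneq\dots\subsetneq A_k$, with $k\ge0$, divides $\X$ into \emph{clusters} $D_i=A_{i+1}\setminus A_i$, where $A_0=\emptyset$ and $A_{k+1}=\X$.

\begin{lemma}
\label{lem:tight}
For every chain of tight cuts and every vector $z$,
\[
\osc z\le C\Big(\sum_{j=1}^k|\lambda_{A_j}(z)|+\max_i\osc(z|_{D_i})\Big).
\]
\end{lemma}
\begin{proof}
Both sides are seminorms on a finite-dimensional space, and there are finitely many chains. It suffices to show that the right side vanishes only for constant $z$. If it vanishes, then $z$ equals a constant $z_i$ on each $D_i$. Let $G$ be a kernel that selects an offspring from the cluster of lowest index. It is admissible, and $G(x,A_j)=g_x(A_j)$. The stochastic matrix
\[
\bar G(i,j)=\frac1{\pi(D_i)}\sum_{x\in D_i}\pi(x)G(x,D_j)
\]
is irreducible. Tightness says that $(\pi(D_i))_i$ is invariant for $\bar G$. The equations $\lambda_{A_j}(z)=0$ say that $(\pi(D_i)z_i)_i$ is invariant too. The two vectors are therefore proportional.
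\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $\pi\cdot h_t=t+cn$, we have $\|L_t-t\pi\|_1\le\osc h_t+2cn$. It suffices to bound $\osc h_t$.

\emph{Regular targets.} Apply Lemma \ref{lem:tight} to $h_t$ and the chain of its tight lower sets. The gaps within clusters add up to at most $W(h_t)/\sigma_+$. A tight cut $A$ is not noisy, so $\one_A(X_{s+1})=g_{X_s}(A)$ at every step. By \eqref{eq:flow}, $|\lambda_A(h_t)|\le|\lambda_A(h_0)|+1$. Thus $\osc h_t\le C(1+W(h_t))$, and Lemma \ref{lem:W} proves part 1.

\emph{Critical targets.} Fix $T\ge1$ and put $H=\eta(0,T)+\max_{s\le T}W(h_s)$. Then $H\ge1$. By \eqref{eq:noise}, Lemma \ref{lem:W} and a union bound, $\E H\le C\sqrt T$. We prove the following claim by downward induction on $k=n-1,\dots,0$.
\begin{quote}
There is a constant $C_k$ such that, if $0\le a<b\le T$ and $k$ distinct tight cuts are lower sets of $h_s$ for all $a\le s<b$, then $\osc(h_b-h_a)\le C_kH$.
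\end{quote}
The case $k=0$, $a=0$, $b=T$ proves part 2.

The $k$ cuts form a chain, as they are lower sets of one vector. Each such cut $A$ has $G_s(X_s,A)=g_{X_s}(A)$ for $a\le s<b$. By \eqref{eq:flow},
\begin{equation}
\label{eq:conserve}
|\lambda_A(h_s-h_a)|\le H\qquad(a\le s\le b).
\end{equation}
If $k=n-1$, the clusters are single states and Lemma \ref{lem:tight} gives the claim.

For smaller $k$, put $\Gamma=(C_{k+1}+1/\sigma_+)H$. Let $\tau$ be the first time in $[a,b)$ at which some further cut $A$ has a gap above $\Gamma$, with $\tau=b$ if there is none. Before $\tau$ the scores in each cluster have oscillation at most $n\Gamma$. If $\tau>a$, they have oscillation at most $n\Gamma+\kappa$ at time $\tau$. Lemma \ref{lem:tight} and \eqref{eq:conserve} give $\osc(h_\tau-h_a)\le CH$, which is trivial if $\tau=a$.

Suppose $\tau<b$. The cut $A$ is tight, since $\sigma(A)\gap_A(h_\tau)\le H$ and $\Gamma\ge H/\sigma_+$. Let $\tau'$ be the first time in $(\tau,b)$ at which $A$ is not a lower set, with $\tau'=b$ if there is none. The induction hypothesis gives $\osc(h_{\tau'}-h_\tau)\le C_{k+1}H<\Gamma$. So $A$ is still a lower set at time $\tau'$, which forces $\tau'=b$. Adding the bounds on $[a,\tau]$ and $[\tau,b]$ proves the claim.
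\end{proof}

\subsection{The Polynomial Bound}
\begin{proof}[Proof of Theorem \ref{thm:poly}]
In this proof $C$ is universal. Put $\tL_t=L_t+c$ and $u_t=\ell_t-S(\ell_t)$. We bound the error by $\tL_T\cdot u_T$, and then follow the regret argument in discrete time.

\emph{Step 1: from the error to the potential.} Apply \eqref{eq:cake} with $q=\tL_T$ and $z=\ell_T$. We have $q\le e^\theta\pi$ on $A_\theta$ and $q>e^\theta\pi$ elsewhere. The integrand is therefore
\[
\sum_{x\notin A_\theta}q(x)g_x(A_\theta)-\sum_{x\in A_\theta}q(x)(1-g_x(A_\theta))\ge e^\theta\phi\min\{\pi(A_\theta),1-\pi(A_\theta)\}.
\]
Substitute $r=e^\theta$. The right side integrates to $\phi$ times the mean absolute deviation of $h_T$ from its median under $\pi$. That deviation is at least half the mean absolute deviation from the mean $T+cn$. Hence
\[
\tL_T\cdot(\ell_T-M(\ell_T))\ge\frac\phi2\big(\|L_T-T\pi\|_1-2cn\big).
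\]
A cut with $\pi(A)\ge1/2$ shows that $\phi\le1$. Using $S\le M+(\log N)/\alpha$ and $\alpha\ge\log N$, we get
\begin{equation}
\label{eq:p1}
\frac\phi2\|L_T-T\pi\|_1\le\tL_T\cdot u_T+\frac{T\log N}{\alpha}+2cn.
\end{equation}

\emph{Step 2: telescoping.} We have
\begin{equation}
\label{eq:p2}
\tL_T\cdot u_T=\tL_0\cdot u_0+\sum_{s=1}^Tu_s(X_s)+\sum_{s=0}^{T-1}\tL_s\cdot(u_{s+1}-u_s).
\end{equation}
The first term is at most $cn\log\kappa$. Taking $z'=0$ in \eqref{eq:super} gives $G_s\ell_s\le S(\ell_s)$. So the expectation of the second term is at most that of
\[
\sum_{s=1}^T\big(\ell_s(X_s)-\ell_s(X_{s+1})\big)=\ell_1(X_1)-\ell_{T+1}(X_{T+1})+\sum_{s=1}^T(\ell_{s+1}-\ell_s)(X_{s+1}).
\]
This is at most $\log\kappa+n\log T$, since each coordinate of $\ell$ grows by at most $\log(1+(T+1)/c)\le\log T$.

For the third term, let $y=X_{s+1}$. The vector $\ell_{s+1}-\ell_s$ is supported on $y$, with value between $1/\tL_{s+1}(y)$ and $1/\tL_s(y)$. By \eqref{eq:super}, $S(\ell_{s+1})-S(\ell_s)\ge G_{s+1}(\ell_{s+1}-\ell_s)$. Therefore
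\begin{equation}
\label{eq:p3}
\tL_s\cdot(u_{s+1}-u_s)\le1-\omega_s,\qquad\omega_s:=\frac{(\tL_sG_{s+1})(X_{s+1})}{\tL_{s+1}(X_{s+1})}\ge0.
\end{equation}
It remains to show that $\omega_s$ is nearly $1$ or more on average.

\emph{Step 3: windows.} Divide $[0,T]$ into consecutive windows. A window starting at $a$ ends at the first time $b$ with $\max_y(\ell_b-\ell_a)(y)\ge1/c$, or at $T$ if that comes first. Every window but the last raises $\sum_y\ell(y)$ by at least $1/c$, so there are at most $J=1+cn\log T$ windows. For $a\le s\le b$ we have $0\le\ell_s-\ell_a\le2/c$, and so, entrywise,
\[
e^{-2\alpha/c}G_a\le G_s\le e^{2\alpha/c}G_a.
\]
Put $m=L_b-L_a$ and $v=m/\tL_a$. Then $0\le v\le e^{2/c}-1\le1$, and
\begin{equation}
\label{eq:p4}
\sum_{s=a}^{b-1}\omega_s\ge e^{-2(\alpha+1)/c}\,\tL_a\cdot G_av.
\end{equation}

\emph{Step 4: an empirical form of Lemma \ref{lem:dv}.} Fix a deterministic time $a'<T$ and a vector $m'\in\{0,\dots,T\}^\X$. The vector $v'=m'/\tL_{a'}$ is known at time $a'$. With $0/0=0$, the product
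\[
\prod_{s=a'}^{t-1}\frac{v'(X_{s+1})}{G_sv'(X_s)},\qquad t\ge a',
\]
is a nonnegative supermartingale starting at $1$. Let $\Lambda\ge0$ be the maximum of its logarithm over $a'$, $m'$ and $t\le T$. The maximal inequality and a union bound give $\Pr(\Lambda\ge r)\le T(T+1)^ne^{-r}$. Hence $\E\Lambda\le1+(n+1)\log(T+1)$.

Every actual window is among these choices, and has $v(X_s)>0$ for $a<s\le b$. Regrouping the factors gives
\[
-\Lambda\le\log\frac{G_av(X_a)}{v(X_b)}+\sum_{s=a+1}^{b-1}\log\frac{G_sv(X_s)}{v(X_s)}.
\]
The first term is at most $\log(T+c)$. In the sum, each state $x$ occurs at most $m(x)$ times, and $m(x)/v(x)=\tL_a(x)$ when $m(x)>0$. Using $\log r\le r-1$, the sum is at most $e^{2\alpha/c}\tL_a\cdot G_av-(b-a-1)$. With $\Lambda'=1+\Lambda+\log(T+c)$, we conclude that
\[
\tL_a\cdot G_av\ge e^{-2\alpha/c}\max\{b-a-\Lambda',0\}.
\]
Combine this with \eqref{eq:p4}, use $\alpha\ge1$, and sum over the windows:
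\[
\sum_{s<T}\omega_s\ge e^{-6\alpha/c}T-J\Lambda'\ge T-\frac{6\alpha T}{c}-J\Lambda'.
\]
Since $J\,\E\Lambda'\le Ccn^2\log^2T$, equations \eqref{eq:p2} and \eqref{eq:p3} give
\[
\E\,\tL_T\cdot u_T\le\frac{6\alpha T}{c}+Ccn(n\log^2T+\log\kappa).
\]
Substituting into \eqref{eq:p1} proves the theorem.
\end{proof}

\subsection{Niches}
\begin{proof}[Proof of Theorem \ref{thm:niche}]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\pi)$. Put $\zeta_t=L_t/\pi-t$, which has $\pi$-mean zero and satisfies $\|\zeta_T\|^2=T^2\chi^2(\nu_T\|\pi)$. The algorithm selects a minimizer of $z_t=\zeta_t+1/\pi$. Applying the hypothesis to the sublevel sets of $z_t$ shows that the conditional mean of $z_t(X_{t+1})$ is at most $Qz_t(X_t)$.

Define $V_t=\frac12\langle\zeta_t,(I-Q)\zeta_t\rangle+Q\zeta_t(X_t)$, so that $V_0=0$. A step from $x$ to $y$ adds $\one_{\{y\}}/\pi(y)-\one$ to $\zeta_t$. Since $Q$ is self-adjoint,
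\[
V_{t+1}-V_t=\zeta_t(y)-Q\zeta_t(x)+\frac{1+Q(y,y)}{2\pi(y)}-1\le z_t(y)-Q\zeta_t(x)-1.
\]
The conditional mean of this increment is at most $Q(1/\pi)(x)-1$. Put $\Sigma=\sum_x1/\pi(x)=\|1/\pi\|^2$. As $Q$ preserves $\pi$ and is a contraction on $L^2(\pi)$,
\[
\sum_{t<T}Q(1/\pi)(X_t)\le\Sigma+\langle\zeta_T+T,\,Q(1/\pi)\rangle\le\Sigma+nT+\sqrt\Sigma\,\|\zeta_T\|.
\]
Also $|Q\zeta_T(X_T)|\le\max_x|\zeta_T(x)|\le\sqrt\Sigma\,\|\zeta_T\|$, and $\langle\zeta_T,(I-Q)\zeta_T\rangle\ge\gamma\|\zeta_T\|^2$. Therefore
\[
\frac\gamma2\E\|\zeta_T\|^2\le(n-1)T+\Sigma+2\sqrt\Sigma\,\E\|\zeta_T\|\le(n-1)T+\Sigma+\frac\gamma4\E\|\zeta_T\|^2+\frac{4\Sigma}\gamma.
\]
Rearranging and using $\gamma\le2$ gives $\E\|\zeta_T\|^2\le4(n-1)T/\gamma+24\Sigma/\gamma^2$, as claimed.
\end{proof}

\end{document}
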